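# On Reconstructing Training Data From Bayesian ReLU Networks: One Spare Neuron Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for training data reconstruction usually need a model that is large compared with its training set. This paper shows that posterior draws from a ReLU network leak training records however small the network is. A record is recovered once the number of draws exceeds, by a polynomial factor, the reciprocal of the posterior probability that the network bends at that record. This holds for any well-separated data set and any fixed depth. For fixed architectures a matching lower bound gives the exact exponential rate of the number of draws needed. One neuron can change that number from exponential to polynomial: a shallow network of exactly the right width hides almost all of its records, while one more neuron reveals all of them.

## 1 Introduction

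Wynne (2025) introduced the problem of reconstructing training data from released posterior draws. He identified the Fisher divergence between two posteriors with a maximum mean discrepancy between their data sets, which describes what an adversary who knows the posterior exactly can learn. He left open how reconstruction trades off model complexity against the size of the training set.

For a single trained parameter vector, the expected answer comes from counting: $N$ inputs in $\mathbb R^d$ need about $Nd$ parameters. A small thought experiment shows that posteriors behave differently. Take the one-parameter model $f_b(x)=(x-b)_+$ with a Gaussian likelihood and a smooth prior. The slope of the log posterior density jumps by $y_n$ at $b=x_n$. A one-dimensional density therefore stores arbitrarily many records, one in each kink. An adversary holding only draws can read a kink only if the draws come near it.

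This paper turns that observation into a characterisation for deep networks in which all weights are random. The contributions are the following.

- **An attack for arbitrary data.** Theorem 3.2 recovers the input and label of a record from $\mathrm{poly}/\chi$ draws, where $\chi$ is essentially the posterior probability that the network bends at its input. There are no false positives and no condition on the widths.

- **A sharp threshold.** Fix the architecture, and let $I(x)$ be the least excess risk of a network that bends at $x$. Theorem 3.7 shows that $e^{\alpha N}$ draws reveal the records with $I<\alpha$. On the records with $I>\alpha$, no attack beats blind guessing by more than a constant factor.

- **The effect of one neuron.** If the Bayes factor in favour of one neuron in the last hidden layer is polynomially bounded, polynomially many draws reveal the whole training set, under a mild condition on the earlier layers (Theorem 4.1). Without a spare neuron, exponentially many can be necessary (Corollary 4.3).

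- **Polynomial running time.** In fixed input dimension the attack runs in time polynomial in the number of draws and the problem size. Theorem 4.2 does the same in growing dimension, for shallow networks with a spare neuron and weakly correlated inputs.

Section 2 fixes the threat model. Section 3 treats general networks and Section 4 treats spare neurons. Section 5 discusses limitations.

### 1.1 Existing Work

Haim et al. (2022) reconstruct data from stationarity conditions, and Loo et al. (2024) prove recovery at infinite width. Finite-width guarantees exist for random features (Iurada et al., 2025; Tansley et al., 2026), for polynomial activations (Shen et al., 2026), and for analytic activations with anchored weight decay (Tansley and Cartis, 2026). These concern one trained parameter vector and widths that are large compared with the number of points recovered. The results below apply to a fixed network and unbounded $N$.

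Work on posterior sampling has mostly sought differential privacy guarantees (Wang et al., 2015; Dimitrakakis et al., 2017; Maciazek, 2026). These weaken under composition as more draws are released. The lower bound here tolerates exponentially many draws.

Several ideas are borrowed.

- Kinks in *input* space are used to extract weights from queries by Carlini et al. (2020) and Rolnick and Kording (2020). Smorodinsky et al. (2024) use them to locate univariate training points. Here the kinks lie in *parameter* space and are seen only through samples.
- Testing a density for an irregularity at a proposed cutoff is in the spirit of McCrary (2008).
- Theorem 4.1 uses the reasoning behind the Savage–Dickey ratio (Dickey, 1971).
- Theorem 4.2 adapts the Hermite tensor method for learning shallow networks (Janzamin et al., 2015; Awasthi et al., 2021), with training inputs in the role of neurons.
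- The lower bound applies Wynne's observation on sufficient statistics of linear regression within one region of input space.

### 1.2 Preliminaries

**General notation:** The records are $(x_n,y_n)\in\mathbb R^d\times\mathbb R$ for $n\le N$. The Euclidean norm is $|\cdot|$. Lipschitz constants in parameter space refer to $|\cdot|_\infty$. Running time counts arithmetic operations.

**Network notation:** The network is fully connected, with $L\ge1$ hidden layers and parameter $\theta\in\mathbb R^p$. Its pre-activations are
$$z^1(x;\theta)=W^1x+b^1,\qquad z^{j+1}=W^{j+1}(z^j)_++b^{j+1},\qquad f_\theta(x)=z^{L+1}\in\mathbb R .$$
A unit $v$, hidden or output, has pre-activation $z_v$, incoming weights $W_v$ and bias $b_v$. The coordinate vector of $b_v$ is $e_v$.

**Bayesian model notation:** The prior density is $\pi_0$ and the likelihood is
$$\mathcal L(\theta)=\exp\Big(-\tfrac12\sum_n(y_n-f_\theta(x_n))^2\Big).$$
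The evidence is $Z=\int\mathcal L\pi_0$ and the posterior is $\pi=\mathcal L\pi_0/Z$.

**Bends:** Let $K(x)$ be the closed set of $\theta$ for which some hidden unit has $z_u(x;\theta)=0$ and every hidden layer has a unit with $z_v(x;\theta)\ge0$. Such a network is said to *bend* at $x$. If $\theta\notin K(x)$, then either no hidden pre-activation vanishes at $x$ or a whole layer is strictly negative there. In both cases $f_\theta$ is affine near $x$. Hence, for an open ball $U$,
$$f_\theta\text{ is not affine on }U\quad\Longrightarrow\quad\theta\in K(x)\text{ for some }x\in U.\tag{1}$$

## 2 Threat Model and Adversary Goal

### 2.1 Threat Model

As in Wynne (2025), the adversary knows the model and receives $T$ draws from $\pi$, which are taken here to be independent. The attacks use no training record and no knowledge of a data distribution. They use only the following bounds.

**Assumption 2.1.** There are known $S\ge2$, $R\in[1,S]$ and $\varepsilon\in(0,1]$ such that:

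- $|x_n|\le1$, and $N,p,|y_n|\le S$;
- $|x_n-x_{n'}|\ge\varepsilon$ for $n\neq n'$;
- on $\Theta=(-R,R)^p$, the function $\log\pi_0$ is $C^2$ with first and second partial derivatives bounded by $S$.

The prior is arbitrary outside $\Theta$, so both Gaussian and uniform priors are covered. The labels need not follow the model.

### 2.2 Adversary Goal

**Definition 2.2.** A pair $(\hat x,\hat y)$ *recovers* record $n$ if $|\hat x-x_n|\le\varepsilon/4$ and $|\hat y-y_n|\le\varepsilon/4$. An output list is *sound* if each of its entries recovers a different record.

The adversary may decrease $\varepsilon$ to gain precision. A sound list that recovers every record approximates the empirical measure of the training set atom by atom. The lower bounds concern the easier task of locating inputs, with wrong guesses allowed.

## 3 Recovering Training Data from Bayesian ReLU Networks

### 3.1 Recovering Training Data

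Put $\Lambda=S^{c}$ and $\tau=\Lambda^{-5}$, where $c=c(L)$ is a large constant fixed below.

**Definition 3.1.** The *exposure* $\chi(x)$ is the posterior probability of the event
$$|\theta|_\infty\le R-\tfrac2S,\qquad \min_{u\text{ hidden}}|z_u(x;\theta)|\le\tau,\qquad \max_{v\in\text{layer }j}z_v(x;\theta)\ge-\tau\ \text{ for all }j\le L.$$

By (1), this event contains every $\theta$ in the smaller box for which $f_\theta$ is not affine on the ball of radius $\tau/\Lambda$ around $x$.

**Theorem 3.2.** *There are a constant $C=C(L)$ and an attack running in time $T(S/\varepsilon)^{Cd}$ with the following property. Under Assumption 2.1 and for $\delta\le1/2$, with probability at least $1-\delta$ its output is sound and recovers every record with*
$$T\,\chi(x_n)\ \ge\ (S/\varepsilon)^{C}\log(1/\delta).$$

The attack tests each candidate input $x$, with $|x|\le1$, and each hidden unit $u$ for a kink of $\pi$ along the surface $z_u(x;\theta)=0$.

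**Coordinates.** Given $\theta$, put $t=z_u(x;\theta)$ and $\theta^\circ=\theta-te_u$, so that $\theta^\circ$ lies on the surface. Let $\xi\in\mathbb R^{p-1}$ list all the weights and the values $\zeta_v=z_v(x;\theta^\circ)$ for $v\ne u$. Write $f$ for the output coordinate of $\xi$, and put $\zeta_u=0$.

The biases of $\theta^\circ=\theta^\circ(\xi)$ are
$$b^1=\zeta^1-W^1x,\qquad b^{j+1}=\zeta^{j+1}-W^{j+1}(\zeta^j)_+ .$$
The map $(\xi,t)\mapsto\theta^\circ(\xi)+te_u$ is triangular with unit diagonal, so it is a volume-preserving bijection.

Define $g_{\rm out}=1$ and
$$g_v=\sum_{v'}W_{v'v}\,1\{\zeta_{v'}>0\}\,g_{v'},$$
where $v'$ runs over the next layer and the indicator is omitted for the output unit. Then $g=g_u$ is the derivative of the network output with respect to the output of $u$.

**Choice of $\Lambda$.** The quantities below are sums of products of $O(L)$ factors, each bounded by a power of $S$. So for large $c(L)$ the following hold whenever $|x|\le1$, $|y|\le S$ and $\theta\in\Theta$.

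- (a) Every $z_v$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $x$ and in $\theta$. The log-likelihood of one record is $\Lambda$-Lipschitz in its input.
- (b) The log-likelihood of any subset of the records, with or without $\log\pi_0$ added, is $\Lambda$-Lipschitz in $\theta$. Its second derivative along $e_u$ is bounded by $\Lambda$ wherever no hidden pre-activation of those records vanishes.
- (c) If $\theta^\circ(\xi)\in\Theta$, then $|g|,|gf|,|g(y-f)|\le\Lambda$, and $\theta^\circ(\cdot)$ is $\Lambda$-Lipschitz within distance one of $\xi$.

We also take $\Lambda/S^{L+2}$ larger than any constant depending only on $L$ that appears below.

**The statistic.** Divide $\xi$-space into the cubes of the grid $h\mathbb Z^{p-1}$, where $h=\Lambda^{-3}$. Call a cube *admissible* if at its centre

- $|\theta^\circ|_\infty\le R-1/S$, and
- every hidden layer not containing $u$ has a unit with $\zeta_v>0$.

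The signs of the coordinates are constant inside a cube. Let $\rho_{x,u}$ be the integral of $\pi(\theta^\circ(\xi))$ over the admissible cubes, and let $\nu$ be the corresponding probability measure. By (b) and (c), the density of $\nu$ varies by a factor of at most $2$ on each admissible cube.

A draw is *retained at window $s$* if $\xi$ lies in an admissible cube and $|t|\le s$. Let $\psi=-1$ on $[-\frac12,\frac12]$ and $\psi=1$ on the rest of $[-1,1]$, so that
$$\int\psi=\int t\,\psi=0,\qquad\int t_+\psi=\tfrac14.\tag{2}$$
For a weight function $\omega$, define
$$D_s(\omega)=\frac8s\,\mathbb E_\pi\big[\psi(t/s)\,\omega(\xi)\ \big|\ \text{retained}\big].$$
The adversary estimates this by the average $\hat D_s(\omega)$ over the retained draws.

The difficulty is that every other record contributes its own kinks, on curved surfaces that may cross the one being tested. The first lemma shows that they rarely enter the window.

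**Lemma 3.3.** *Let $\xi$ be uniform on an admissible cube, let $|x'|\le1$ and let $0<\eta\le h$.*

1. *For $v\ne u$, $a\in\mathbb R$ and $r>0$, $\ \mathbb P(|z_v(x';\theta^\circ)-a|\le r)\le2r/h$.*
2. *$\mathbb P\big(|z_u(x';\theta^\circ)|<\eta^L|x'-x|_\infty/2\big)\le3L\eta/h$.*
3. *$\mathbb P(|g|<\eta^L)\le2L\eta/h$.*

*Proof.* Put $\Delta^0=x'-x$ and $\Delta^j=z^j(x';\theta^\circ)_+-(\zeta^j)_+$. For $v$ in layer $j$,
$$z_v(x';\theta^\circ)=\zeta_v+W_v\cdot\Delta^{j-1},$$
and $\Delta^{j-1}$ depends only on coordinates from earlier layers. Conditioning on everything except $\zeta_v$ gives the first claim.

For the second, put $\vartheta=|\Delta^0|_\infty/2\le1$ and suppose that $|\Delta^{j-1}|_\infty\ge\eta^{j-1}\vartheta$. Condition on all entries of $W_v$ except the one multiplying the largest entry of $\Delta^{j-1}$. This shows that $|W_v\cdot\Delta^{j-1}|\ge\eta^j\vartheta$, except with probability $2\eta/h$.

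If layer $j$ precedes $u$, take $v$ to be a unit that is positive on the cube. Then $\zeta_v\ge\eta$ except with probability $\eta/h$, and
$$|\Delta^j_v|\ge\min\big(\zeta_v,\ |W_v\cdot\Delta^{j-1}|\big)\ge\eta^j\vartheta.$$
Continue by induction, and take $v=u$ on reaching its layer.

For the third claim, go backwards from the output through one positive unit in each layer, ending at $u$. At a step from $v'$ to $v$, the quantity $g_v$ is affine in $W_{v'v}$ with coefficient $g_{v'}$, which does not depend on that weight. So $|g_v|\ge\eta|g_{v'}|$ except with probability $2\eta/h$. There are at most $L$ steps. ∎

**Lemma 3.4.** *Let $0<\kappa\le1$, $0<\eta\le h$ and $s=\eta^{L+1}\kappa$. Suppose that every training input is at distance at least $\kappa/2$ from $x$, except possibly one input $x_n$ with $|x_n-x|\le s^2$. Put $J=(y_n-f)g$ if there is such an exception, and $J=0$ otherwise. Then a draw is retained with probability at least $s\rho_{x,u}$, and for $|\omega|\le1$,*
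$$|D_s(\omega)-\mathbb E_\nu[\omega J]|\le\Lambda^6\eta,\qquad\big|\mathbb E_\pi[\omega\mid\text{retained}]-\mathbb E_\nu\omega\big|\le\Lambda^6\eta.$$

*Proof.* Put $\varphi_\xi(t)=\pi(\theta^\circ+te_u)/\pi(\theta^\circ)$. On the retained region, the posterior is $\rho_{x,u}\varphi_\xi(t)\,dt\,d\nu(\xi)$. By (b), $|\varphi_\xi-1|\le2\Lambda s$ there. This gives the retention probability and the second inequality.

Call $\xi$ *good* if both of the following hold:

- $|\zeta_v|>\Lambda s$ for all hidden $v\ne u$;
- $|z_v(x';\theta^\circ)|>\Lambda s$ for all hidden $v$ and all non-exceptional training inputs $x'$.

Since $\Lambda s<\eta^L\kappa/(4\sqrt d)$, applying Lemma 3.3 on each cube gives
$$\nu(\text{not good})\le2\Big(\frac{2(N+1)p\Lambda s}{h}+\frac{3NL\eta}{h}\Big)\le\Lambda^4\eta.$$

Let $\xi$ be good. By (a), none of the listed pre-activations vanishes for $|t|\le s$. The prior and the non-exceptional records therefore contribute $a_\xi t+O(\Lambda s^2)$ to $\log\varphi_\xi(t)$, with $|a_\xi|\le\Lambda$.

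Replacing the exceptional input by $x$ changes its contribution by $O(\Lambda s^2)$. Since $f_{\theta^\circ+te_u}(x)=f+gt_+$, that contribution becomes $Jt_+-g^2t_+^2/2$. Hence
$$\varphi_\xi(t)=1+a_\xi t+Jt_++O(\Lambda^2s^2).$$
By (2),
$$\frac4{s^2}\int_{-s}^s\psi(t/s)\varphi_\xi(t)\,dt=J+O(\Lambda^2s).$$

If $\xi$ is not good, both the left side and $J$ are $O(\Lambda)$, because $\int\psi=0$. Multiply by $\omega$, integrate against $\nu$, and divide by $\frac1{2s}\mathbb E_\nu\int\varphi_\xi=1+O(\Lambda s)$. The total error is $O(\Lambda^2s+\Lambda^5\eta)$, which is at most $\Lambda^6\eta$. ∎

The errors in Lemma 3.4 do not depend on how small $\rho_{x,u}$ is. This is why Theorem 3.2 involves only the first power of the exposure, which the sharp threshold will require.

**Lemma 3.5.** *If $|x-x_n|\le\tau/\Lambda$, then $\max_u\rho_{x,u}\ge\chi(x_n)$.*

*Proof.* Let $\theta$ lie in the event defining $\chi(x_n)$. By (a), some $u$ has $|t|\le2\tau$, and every other hidden layer has a unit with $\zeta_v\ge-2\tau-2\Lambda\tau>-h$. There are at most $p^L$ choices of these units.

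Fix one choice, and add $h$ to the chosen coordinates $\zeta_v$. This translation moves $\xi$ to a point $\xi'$ of an admissible cube, since $2\tau+2\Lambda h\le1/S$. By (b) and (c), $\pi(\theta)\le2\pi(\theta^\circ(\xi'))$. Integrating over $(\xi,t)$ and summing over the choices gives $\chi(x_n)\le8\tau p^L\max_u\rho_{x,u}$. Finally, $8\tau p^L\le1$. ∎

*Proof of Theorem 3.2.* Set
$$\gamma=\Lambda^{-4L-5},\qquad\eta=\varepsilon\gamma\Lambda^{-9},\qquad s_2=\eta^{L+1}\varepsilon,\qquad s_1=\eta^{L+1}s_2^2.$$
Let $\mathcal N$ be an $s_1^2$-net of the unit ball with at most $(3/s_1^2)^d$ points. Let $\mathcal Y$ be a grid of spacing $\gamma/\Lambda$ in $[-S,S]$. Put
$$n_0=\lceil s_1^{-4}\log(|\mathcal N|/\delta)\rceil,\qquad\omega_y=\operatorname{sign}((y-f)g).$$
The attack has three steps.

1. For $x\in\mathcal N$ and each hidden $u$, accept $(x,u)$ if at least $n_0$ draws are retained at window $s_1$ and $\max_{y\in\mathcal Y}\hat D_{s_1}(\omega_y)\ge3\gamma$.
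2. Keep a maximal set of accepted pairs whose inputs are more than $\varepsilon/2$ apart.
3. For each kept pair, let $\hat{\mathbb E}$ denote the average over the draws retained at window $s_2$, and output $x$ with the label
$$\hat y=\frac{\hat D_{s_2}(\operatorname{sign}g)+\hat{\mathbb E}[|g|f]}{\hat{\mathbb E}|g|}.$$

*Sampling error.* Given their number, the retained draws are i.i.d. Divide $|g|$ and $|g|f$ by $\Lambda$, so that all summands are bounded by $8/s_1$. By Hoeffding's inequality, an average of at least $n_0$ of them errs by more than $\eta$ with probability at most $2\exp(-n_0\eta^2s_1^2/128)$.

There are at most $p|\mathcal N|(|\mathcal Y|+3)$ averages, and $\eta^2\ge s_1$. So with probability at least $1-\delta/2$, every average over at least $n_0$ draws is accurate to within $\eta$. Assume this from now on.

*Soundness.* Suppose that $x$ is at least $s_2^2/2$ from every training input. Lemma 3.4 with $\kappa=s_2^2$ gives $|\hat D_{s_1}|\le2\Lambda^6\eta\le\gamma$ whenever $n_0$ draws are retained, so $x$ is rejected. Every accepted $x$ is therefore within $s_2^2$ of some $x_n$, and step 2 keeps exactly one pair for each such record.

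Apply Lemma 3.3(1) to the output unit, and Lemma 3.3(3), both with tolerance $\Lambda^{-4}$. With $\nu$-probability at least $1/2$, we have $|y_n-f|\ge\Lambda^{-4}$ and $|g|\ge\Lambda^{-4L}$. Hence
$$\mathbb E_\nu|g|\ge\gamma,\qquad\mathbb E_\nu|(y_n-f)g|\ge8\gamma.\tag{3}$$

The window $s_2$ contains the window $s_1$, so it also retains at least $n_0$ draws. By Lemma 3.4 with $\kappa=\varepsilon$, the three averages in step 3 are within $2\Lambda^7\eta$ of
$$\mathbb E_\nu[|g|(y_n-f)],\qquad\mathbb E_\nu[|g|f],\qquad\mathbb E_\nu|g|.$$
It follows that $|\hat y-y_n|\le4(S+2)\Lambda^7\eta/\gamma\le\varepsilon/4$.

*Completeness.* Let record $n$ satisfy the condition of the theorem, and take $x\in\mathcal N$ within $s_1^2$ of $x_n$. By Lemmas 3.4 and 3.5, some $u$ has retention probability at least $s_1\chi(x_n)$. For large $C$ we have $Ts_1\chi(x_n)\ge2n_0$. By Chernoff's bound, fewer than $n_0$ draws are retained with probability at most $e^{-n_0/4}\le\delta/(2N)$.

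For the grid label $y$ nearest to $y_n$,
$$\omega_yJ\ge|J|-2|g||y-y_n|\ge|J|-2\gamma.$$
By (3) and Lemma 3.4, $\hat D_{s_1}(\omega_y)\ge5\gamma$, so $(x,u)$ is accepted. A union bound over the records finishes the proof. The running time follows from the sizes of $\mathcal N$ and $\mathcal Y$. ∎

The proof works for any finite candidate set $\mathcal N$ that is independent of the draws. It then recovers the sufficiently exposed records that have a candidate within $s_1^2$.

The jump $J$ is the singular part of the second derivative of $\log\pi$ along $e_u$. Wynne's score matching objective contains the trace of that Hessian, but pointwise evaluation of the trace omits the singular part. For ReLU networks, the omitted term alone identifies the records.

### 3.2 Characterisation of Reconstruction

Where the network does not bend, it performs linear regression. For an open ball $U$, put
$$q(U)=\pi(f_\theta\text{ is not affine on }U).$$
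Let $\Phi(x,y)$ list the monomials of degree one and two in $(x,y)$, and put $\Sigma_U=\sum_{x_n\in U}\Phi(x_n,y_n)$.

**Proposition 3.6.** *The $T$ draws can be simulated, to within total variation distance $Tq(U)$, from the records outside $U$, the number of records in $U$, and $\Sigma_U$.*

*Proof.* Assume $q(U)<1$, since otherwise there is nothing to prove. Draw from $\pi$ conditioned on $f_\theta$ being affine on $U$. This set of parameters does not depend on the data. On it, $\sum_{x_n\in U}(y_n-f_\theta(x_n))^2$ is a function of $\theta$, the number of records in $U$, and $\Sigma_U$. Conditioning changes the law of each draw by $q(U)$ in total variation. ∎

Theorem 3.2 and Proposition 3.6 match as $N\to\infty$. Fix the architecture, and a prior supported on $\bar\Theta=[-R,R]^p$ with a positive $C^2$ density there. Let the records be i.i.d. with a density bounded by $c_0^{-1}e^{-c_0y^2}1\{|x|\le1\}$ for some $c_0>0$. The model may be misspecified. Define
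$$\mathcal R(\theta)=\tfrac12\mathbb E(y-f_\theta(x))^2,\qquad I(x)=\min_{K(x)\cap\bar\Theta}\mathcal R-\min_{\bar\Theta}\mathcal R .$$

**Theorem 3.7.** *Let $T=\lceil e^{\alpha N}\rceil$ with $\alpha>0$, and let $A$ be a compact subset of the unit ball.*

1. *Suppose that $I<\alpha$ on $A$, and let $\varepsilon=N^{-k}$ for any fixed $k\ge3$. With probability tending to one, the attack of Theorem 3.2 recovers every record whose input is in $A$.*
2. *Suppose that $I>\alpha$ on $A$. For each $\delta>0$ there is $C$ such that the following holds for all large $N$, all $M$ and $\varepsilon$, and every attack that outputs $M$ points, even one that knows the data distribution. With probability at least $1-\delta$, at most $CNM\varepsilon^d$ of the inputs in $A$ lie within $\varepsilon$ of an output point.*

When $M\varepsilon^d$ is small, $NM\varepsilon^d$ is the order achieved by $M$ blind guesses. In particular, with $M=N$ and the precision of part 1, no input in $A$ is located at all.

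*Proof.* The uniform law of large numbers on the compact set $\bar\Theta$ gives
$$\sup_{\theta\in\bar\Theta}\Big|\tfrac1N\log\pi(\theta)+\mathcal R(\theta)-\min\mathcal R\Big|\to0\quad\text{in probability.}\tag{4}$$

*Part 1.* Take $S=N$ and $\delta=1/N$. Some two inputs are within $\varepsilon$ of each other with probability $O(N^2\varepsilon^d)$, so Assumption 2.1 holds with probability tending to one.

Suppose that $\theta\in K(x)$ and $|\theta|_\infty\le R-3/S$. By (a), the sup-norm ball of radius $\tau/\Lambda$ around $\theta$ lies in the event defining $\chi(x)$. By (b),
$$\chi(x)\ge(\tau/\Lambda)^p\,\pi(\theta).\tag{5}$$

For $x\in A$, take a minimiser in the definition of $I(x)$. Replace $(W^j,b^j)$ by $(\lambda W^j,\lambda^jb^j)$, with $\lambda<1$ close to one. This multiplies $z^j$ by $\lambda^j$, so it gives a point of $K(x)\cap\Theta$ with excess risk below $\alpha$. For $x'$ near $x$, adding $W^1(x-x')$ to $b^1$ gives a nearby point of $K(x')$.

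By compactness of $A$, there is $c_1>0$ such that every $x\in A$ has some $\theta\in K(x)$ with $|\theta|_\infty\le R-c_1$ and excess risk at most $\alpha-c_1$. By (4) and (5), $T\inf_A\chi\ge e^{c_1N/2}$ with probability tending to one. Theorem 3.2 now applies.

*Part 2.* The set of $(x,\theta)$ with $\theta\in K(x)$ is closed and $\bar\Theta$ is compact, so $I$ is lower semicontinuous. Cover $A$ by finitely many open balls $U$ with $\inf_UI>\alpha$. It suffices to bound the number $H$ of located inputs in one such ball, and we may assume that the ball has positive probability.

By (1) and (4), $Tq(U)\to0$ in probability. At a cost of $o(1)$ in probability, replace the draws by the simulation in Proposition 3.6. Condition on the set of indices whose inputs lie in $U$, on all other records, and on the randomness used by the simulation and the attack. The $n$ records in $U$ are then i.i.d. from a law $P_U$ with a bounded input density, and the output is a function of $\Sigma_U$ alone. Moreover, $n\to\infty$ in probability.

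Let $\Phi$ have $r$ coordinates. We claim that the density $p_n$ of a sum of $n$ independent copies of $\Phi$ satisfies
$$\|p_n\|_\infty=O(n^{-r/2}).$$
The law $P_U$ is dominated by a multiple of a Gaussian law on $\mathbb R^{d+1}$. For $d+3$ Gaussian observations, the sum and the scatter matrix are independent, with Gaussian and Wishart laws that both have bounded densities. Passing to raw second moments preserves volume, so $p_{d+3}$ is bounded.

The local limit theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.1) states that, for i.i.d. vectors with finite non-singular covariance and a convolution power with bounded density, the densities of the normalised sums converge uniformly to the Gaussian density. This proves the claim.

Fix $\delta'>0$. By Chebyshev's inequality, $\Sigma_U$ lies with probability at least $1-\delta'$ in a deterministic ball $V$ of volume $O_{\delta'}(n^{r/2})$. Let $O(\sigma)$ be the $\varepsilon$-neighbourhood of the output when $\Sigma_U=\sigma$. Its volume is at most a constant times $M\varepsilon^d$. Therefore
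$$\mathbb E\big[H\,1\{\Sigma_U\in V\}\big]=n\int_V\!\int1\{x\in O(\sigma)\}\,p_{n-1}(\sigma-\Phi(x,y))\,dP_U(x,y)\,d\sigma\le C_{\delta'}\,nM\varepsilon^d.$$
Markov's inequality and a union bound over the balls complete the proof. ∎

The exposure is positive everywhere once $R>2/S$. So every such ReLU posterior determines its training set, and identifiability cannot tell safe models from vulnerable ones. **The number of draws needed for a record is governed by how much fit the network must give up in order to bend there.**

## 4 Recovering Training Data from Networks with a Spare Neuron

A neuron that the fit does not need can bend anywhere at almost no cost. This section shows that such a neuron exposes all the records at once.

### 4.1 Recovering Training Data

Let the prior have independent centred Gaussian coordinates with variances in $[1/p,1]$. Let the inputs be $\varepsilon$-separated points of the unit ball, and let $S_0\ge\max(2,N,p,\max_n|y_n|)$ be known.

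Delete one unit $u$ from the last hidden layer. Let $\pi^-$ and $Z^-$ be the posterior and evidence of this *pruned* network. The Bayes factor in favour of the unit is $B=Z/Z^-$. Call $x$ *connected* if, with $\pi^-$-probability at least $1/2$, each of the first $L-1$ hidden layers has a unit with $z_v(x)\ge0$. When $L=1$, every input is connected.

**Theorem 4.1.** *There is $C=C(L)$ such that the following hold for all widths and all input dimensions.*

1. *For arbitrary labels, if $T\ge B\,(S_0/\varepsilon)^C\log(1/\delta)$, then with probability at least $1-\delta$ the attack is sound and recovers every record with a connected input.*
2. *Suppose that the labels come from the pruned network, with parameters drawn from its prior and standard Gaussian noise. Suppose that the first $L-1$ hidden layers have width at least $\log_2(2NL/\delta)$. If $T\ge(Np/\varepsilon\delta)^C$, then with probability at least $1-4\delta$ the attack is sound and recovers the entire training set.*

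*Proof.* Take $R=S_0^{c'}$ with $c'=c'(L)$ large, and $S=pR$. Then Assumption 2.1 holds. Under the prior, $\mathbb Ef_\theta(x)^2\le(2p)^{L+1}$, so Jensen's inequality gives
$$Z^-\ge\exp\big(-N(S_0^2+(2p)^{L+1})\big).\tag{6}$$
Hence
$$\pi^-(|\theta^-|_\infty>R-1)\le2pe^{-(R-1)^2/2}/Z^-\le\tfrac14.$$
For a connected $x$, the set of $\theta^-$ with $|\theta^-|_\infty\le R-1$ and a non-negative unit in each earlier layer thus has $\pi^-$-probability at least $1/4$.

Let $a$ be the outgoing weight of $u$. Then
$$\pi(\theta)=B^{-1}\,\pi^-(\theta^-)\,\pi_0(a,W_u,b_u)\,\frac{\mathcal L(\theta)}{\mathcal L(\theta|_{a=0})}.\tag{7}$$
Fix $\theta^-$ in the set above. The event $|a|\le1/\Lambda$ has prior probability at least $1/(2\Lambda)$. On this event and within $\Theta$, the last ratio in (7) is at least $e^{-1}$, by (b).

Under the prior on $(W_u,b_u)$, the variable $z_u(x)$ is centred Gaussian with variance at most $1+p\Lambda^2$. So $|z_u(x)|\le\tau$ with probability at least $\tau\Lambda^{-2}$. For large $c'$, requiring $|(W_u,b_u)|_\infty\le R-1$ removes at most half of this probability. Multiplying the bounds gives
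$$\chi(x)\ge\Lambda^{-9}/B.\tag{8}$$
Part 1 follows from Theorem 3.2.

For part 2, take $S_0=N(2p)^{L+2}/\delta$. By Chebyshev's inequality, it bounds the labels with probability at least $1-\delta$. The Bayes factor is a ratio of two probability densities for the labels, with the true density in the denominator. So $\mathbb EB=1$, and $B\le1/\delta$ with probability at least $1-\delta$.

Averaged over the labels, $\pi^-$ is the prior. Under the prior, a layer of width $m$ is entirely negative at $x_n$ with probability $2^{-m}$. By Markov's inequality and a union bound, all inputs are connected with probability at least $1-\delta$. Now apply part 1. ∎

The number of draws is polynomial in $d$, but searching the net takes time exponential in $d$. For shallow networks, the spare neuron also supplies a short list of candidates. Write $\bar r_n=y_n-\mathbb E_{\pi^-}f(x_n)$ for the mean residual of the pruned network.

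**Theorem 4.2.** *Let $L=1$ and $d\ge2$, and let $W_u$ and $b_u$ have standard Gaussian priors. Suppose that $|x_n|=1$ and $|\langle x_n,x_{n'}\rangle|\le d^{-\beta}$ for $n\ne n'$, where $\beta>0$. There are $C=C(\beta)$ and an attack running in time $T(S_0/\varepsilon\delta)^C$ with the following property. If $T\ge(1+B)(S_0/\varepsilon\delta)^C$, then with probability at least $1-4\delta$ it is sound and recovers every record with $|\bar r_n|\ge\varepsilon$.*

*Suppose also that the labels are generated as in Theorem 4.1(2), and that the prior variance of $f(x_n)$ is bounded by a constant. Then the expected fraction of records with $|\bar r_n|<\varepsilon$ tends to zero with $\varepsilon$, uniformly in $N$, $d$ and the width.*

Appendix A gives the proof. The correlation condition holds with high probability for polynomially many uniform points on the sphere, for any $\beta<1/2$. The variance condition holds under the usual scaling of the output weights. In that setting, almost the whole training set is recovered in time polynomial in $N$, $d$ and the width.

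### 4.2 Characterisation of Reconstruction

The spare neuron cannot be dispensed with. Return to the fixed architectures and compactly supported priors of Theorem 3.7. Let the inputs be uniform on the unit ball. Let the labels be the outputs of a fixed teacher network, with parameters in $(-R,R)$, plus standard Gaussian noise. Recovery is at precision $N^{-k}$ for any fixed $k\ge3$.

**Corollary 4.3.** *There are constants $C,c_2>0$, independent of $N$, such that the following hold with probability tending to one.*

1. *Suppose that the model has at least one more unit than the teacher in each hidden layer. Then $N^C$ draws recover all $N$ records, in time polynomial in $N$.*
2. *Suppose that $L=1$ and that the model and teacher both have $m$ units. Suppose that the teacher's output weights are non-zero, and that its $m$ hyperplanes are distinct and meet the open unit ball. Then $N^C$ draws recover at least $c_2\sqrt N$ records. However, from $e^{o(N)}$ draws, any attack that outputs $O(N)$ points locates only $o(N)$ inputs to precision $o(N^{-1/d})$.*

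The scale $N^{-1/d}$ is the typical spacing of the inputs, which blind guessing already attains.

*Proof.* Let $\theta^*$ be the teacher's parameter, padded with zeros. Since $\mathbb E[Z/\mathcal L(\theta^*)]=1$, we have $Z\le N\mathcal L(\theta^*)$ with probability tending to one.

Suppose that $\theta_n\in K(x_n)$ depends only on the inputs and satisfies $|\theta_n-\theta^*|_\infty\le N^{-1/2}$. Given the inputs, $\log(\mathcal L(\theta_n)/\mathcal L(\theta^*))$ is Gaussian with bounded mean and variance. With probability tending to one, it exceeds $-\log N$ for all such $n$ at once. Then $\pi(\theta_n)\ge N^{-3}$. By (5) and Theorem 3.2, $N^C$ draws recover these records.

In part 1, the padded units have zero pre-activation everywhere, so $\theta_n=\theta^*$ works for every $n$. In part 2, shifting the bias of a fixed unit $u$ gives a suitable $\theta_n$ whenever $|z_u(x_n;\theta^*)|\le N^{-1/2}$. The number of such records is of order $\sqrt N$.

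For the lower bound, a minimiser of $\mathcal R$ computes the teacher's function on the whole ball. That function is non-differentiable along $m$ distinct hyperplanes. Each unit accounts for at most one of them, so the $m$ units of a minimiser have exactly these hyperplanes. Hence $I>0$ off the hyperplanes.

By lower semicontinuity, $I$ is bounded away from zero on the set $A$ of points of the ball at distance at least $r$ from the hyperplanes. Theorem 3.7(2) shows that only $o(N)$ inputs in $A$ are located. Only $O(rN)$ inputs lie outside $A$, and $r>0$ is arbitrary. ∎

**For the same data, passing from $m$ to $m+1$ neurons reduces the number of draws needed for full reconstruction from exponential to polynomial in $N$.** Both models contain the true regression function, and neither grows with the training set.

## 5 Conclusion and Future Directions

For Bayesian ReLU networks, counting parameters does not settle the trade-off raised by Wynne (2025). Released draws reveal individual records wherever the posterior lets the network bend. Elsewhere they reveal only the sufficient statistics of linear regression. A single unneeded neuron places every record in the first category.

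The results have limitations. The polynomial degrees are large and grow with the depth, so the attacks are not practical as stated. The draws are exact and independent, whereas a Markov chain may explore only part of the posterior. The sharp threshold is proved for fixed architectures and compactly supported priors. All results use a Gaussian likelihood, and the lower bound depends on its finite-dimensional sufficient statistics.

Three questions remain open: the optimal polynomial degree in Theorem 4.1, a polynomial-time attack on deep networks in growing dimension, and the corresponding threshold for classification.

## References

- Awasthi, P., Tang, A. and Vijayaraghavan, A. (2021). Efficient algorithms for learning depth-2 neural networks with general ReLU activations. *NeurIPS*.
- Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.
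- Carlini, N., Jagielski, M. and Mironov, I. (2020). Cryptanalytic extraction of neural network models. *CRYPTO*.
- Dickey, J. M. (1971). The weighted likelihood ratio, linear hypotheses on normal location parameters. *Annals of Mathematical Statistics*.
- Dimitrakakis, C., Nelson, B., Zhang, Z., Mitrokotsa, A. and Rubinstein, B. (2017). Differential privacy for Bayesian inference through posterior sampling. *JMLR*.
- Haim, N., Vardi, G., Yehudai, G., Shamir, O. and Irani, M. (2022). Reconstructing training data from trained neural networks. *NeurIPS*.
- Iurada, L., Bombari, S., Tommasi, T. and Mondelli, M. (2025). A law of data reconstruction for random features (and beyond). arXiv:2509.22214.
- Janzamin, M., Sedghi, H. and Anandkumar, A. (2015). Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv preprint.
- Loo, N., Hasani, R., Lechner, M., Amini, A. and Rus, D. (2024). Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*.
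- Maciazek, T. (2026). Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.
- McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: a density test. *Journal of Econometrics*.
- Rolnick, D. and Kording, K. (2020). Reverse-engineering deep ReLU networks. *ICML*.
- Shen, Y., Wang, Z., Qian, J. and Lei, Q. (2026). Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.
- Smorodinsky, G., Vardi, G. and Safran, I. (2024). Provable privacy attacks on trained shallow neural networks. arXiv preprint.
- Tansley, E. and Cartis, C. (2026). The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.
- Tansley, E., Makhlouf, R., Massart, E. and Cartis, C. (2026). Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.
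- Wang, Y.-X., Fienberg, S. and Smola, A. (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*.
- Wynne, G. (2025). On reconstructing training data from Bayesian posteriors and trained models. arXiv:2507.18372.

## Appendix A: Proof of Theorem 4.2

Half of the draws will produce a candidate set of polynomial size. It will contain a point within $s_1^2$ of each $x_n$ with $|\bar r_n|\ge\varepsilon$. The test from Theorem 3.2 is then run on these candidates with the other half. By (8), this gives soundness and recovery.

Take $S$ as in the proof of Theorem 4.1, and put
$$Q=\frac{S}{\varepsilon\delta},\qquad\iota=Q^{-C_1},\qquad\ell=\Big\lceil\frac{\log(N/\iota)}{\beta\log d}\Big\rceil,\qquad k=2\ell+2,$$
where $C_1$ is chosen below. Then $2^k\le d^k\le d^4(N/\iota)^{2/\beta}$, which is polynomial in $Q$.

**Estimating a moment tensor.** Write $w=W_u$ and $b=b_u$, and let $r\in\mathbb R^N$ be the residual vector of the pruned network. By (7), the posterior has density $B^{-1}\exp(aG_1-a^2G_2/2)$ with respect to $\mu=\pi^-\otimes\pi_0$, where
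$$G_1=\sum_nr_n(w\cdot x_n+b)_+,\qquad G_2=\sum_n(w\cdot x_n+b)_+^2.$$
We have $|G_1|+G_2\le3N(|r|^2+|w|^2+b^2)$ and $\mathbb E_{\pi^-}e^{|r|^2/2}=1/Z^-$. By (6) and Jensen's inequality, there is $V\ge p$, polynomial in $S$, such that
$$\mathbb E_\mu\, e^{(|G_1|+G_2)/V}\le2,\qquad\max_n|\bar r_n|\le V.$$
So, for fixed $|a|\le1/(8V)$, Taylor's theorem gives
$$\big\|e^{aG_1-a^2G_2/2}-1-aG_1\big\|_{L^2(\mu)}=O(a^2V^2).\tag{9}$$

Let $H_k(w)$ be the Hermite tensor, which satisfies $\mathbb E[F(w)H_k(w)]=\mathbb E\nabla^kF(w)$. Its entries have $L^2$ norm at most $\sqrt{k!}$. By Gaussian hypercontractivity, their $L^4$ norm is at most $3^{k/2}\sqrt{k!}$.

For $|x|=1$, integrating out $b$ and then integrating by parts gives
$$\mathbb E[(w\cdot x+b)_+H_k(w)]=c_k\,x^{\otimes k},$$
where $c_k$ is the $(k-2)$-th derivative at zero of the $N(0,2)$ density. Thus
$$|c_k|=\frac{(k-3)!!\;2^{-(k-2)/2}}{\sqrt{4\pi}}\ge4^{-k}\sqrt{k!}.$$

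For $s\le1/(8V)$, consider the statistic
$$Y=\operatorname{sign}(a)\,1\{|a|\le s\}\,H_k(w).$$
Put $A_s=\mathbb E_{\pi_0}[|a|1\{|a|\le s\}]$, which is at least a constant times $s^2$. The constant term in (9) contributes nothing to $\mathbb E_\pi Y$, by symmetry in $a$. So, entrywise,
$$\mathbb E_\pi Y=B^{-1}A_sc_k\big(\mathcal M+O(sV^24^k)\big),\qquad\mathcal M=\sum_n\bar r_n\,x_n^{\otimes k}.$$
By the Cauchy–Schwarz inequality, each entry of $Y$ has second moment at most $2B^{-1}3^kk!$ under $\pi$.

Choose $s$ to be a small constant times $\iota/(V^24^kd^k)$. By Chebyshev's inequality, $(1+B)\,\mathrm{poly}(Q)$ draws suffice for the following to hold with probability at least $1-\delta$. The sample mean of $Y$, divided by $B^{-1}A_sc_k$, is within $\iota$ of $\mathcal M$ in Frobenius norm. The attack need not know this scalar, because it will use only eigenvectors.

**Extracting candidates.** Draw $v\sim N(0,I_d)$, so that $|v|^2\le d/\delta$ with probability at least $1-\delta$. Contract two indices of the estimated tensor with $v$, and regard the result as a symmetric $d^\ell\times d^\ell$ matrix. The same operation applied to $\mathcal M$ gives
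$$\sum_n\lambda_n\,x_n^{\otimes\ell}(x_n^{\otimes\ell})^\top,\qquad\lambda_n=\bar r_n(v\cdot x_n)^2.$$

The Gram matrix of the vectors $x_n^{\otimes\ell}$ is within $Nd^{-\beta\ell}\le\iota$ of the identity in operator norm. By polar decomposition, the matrix with these columns is within $\iota$ of a matrix with orthonormal columns $o_n$. The rescaled estimate is therefore within $\iota Q^{C_2}$ of $\sum_n\lambda_no_no_n^\top$, where $C_2$ does not depend on $C_1$.

Suppose that $|\bar r_n|\ge\varepsilon$. Given $v\cdot x_{n'}$, the variable $v\cdot x_n$ is Gaussian with variance at least $1-4^{-\beta}$. Hence
$$\mathbb P(|\lambda_n-\lambda_{n'}|\le\varepsilon t)=O_\beta(\sqrt t),$$
and the same bound holds with $0$ in place of $\lambda_{n'}$. After enlarging $C_2$, a union bound shows that, with probability at least $1-\delta$, every such $\lambda_n$ is at least $Q^{-C_2}$ from all the other eigenvalues.

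By the Davis–Kahan theorem, a unit eigenvector of the estimate lies within $O(\iota Q^{2C_2})$ of $\pm x_n^{\otimes\ell}$. Reshape each eigenvector as a $d\times d^{\ell-1}$ matrix, and take its leading left singular vector with both signs. This gives at most $2d^\ell$ candidates, one of which is within $O(\iota Q^{2C_2})$ of $x_n$. Choose $C_1$ so that this error is below $s_1^2$. Every step takes polynomial time, which proves the first claim.

**Small residuals are rare.** Given the other labels, let $\Gamma$ be the conditional law of $f(x_n)$ under the pruned model. Then $y_n$ has density $P_\Gamma=\Gamma*N(0,1)$, and
$$\bar r_n=-P_\Gamma'(y_n)/P_\Gamma(y_n).$$
By Markov's inequality, $\Gamma$ has second moment at most $V'$, except with probability $O(1/V')$. It therefore suffices to show that $P_\Gamma(|P_\Gamma'/P_\Gamma|<\varepsilon)\to0$ uniformly over such laws, which form a weakly compact set.

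Let $\Gamma_i\to\Gamma$ weakly and $\varepsilon_i\to0$. Then $P_{\Gamma_i}\to P_\Gamma$ and $P_{\Gamma_i}'\to P_\Gamma'$ pointwise. By Scheffé's lemma, the densities also converge in $L^1$. The function $P_\Gamma'$ is real analytic and not identically zero, so it vanishes only on a null set. Dominated convergence gives
$$P_{\Gamma_i}\big(|P_{\Gamma_i}'/P_{\Gamma_i}|<\varepsilon_i\big)\to0,$$
which proves the second claim. ∎
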